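# A Classification of Regular Step Sizes by Strong Convergence for Monotone Equilibrium Problems, and the Loss of Strong Convergence under Ishikawa Averaging

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study when strong convergence for one choice of step sizes implies strong convergence for another. The methods are the proximal point method and, under the usual Lipschitz-type condition and step size bound, the unanchored subgradient extragradient method for monotone equilibrium problems in Hilbert spaces. To nonsummable steps $\rho_k$ we attach the piecewise linear function $Q$ with $Q(\sum_{k<n}\rho_k)=\sum_{k<n}\rho_k^2$. Sequences whose functions $Q$ have the same order of growth give strong convergence, from every starting point and index, on exactly the same problems. For regular sequences, meaning that $Q(2t)=O(Q(t))$, there is no other implication. If countably many such sequences of distinct orders are divided into two nonempty groups, then on some monotone Lipschitz equation in $\ell^2$ the first group succeeds and the second fails. We also show that the classical condition $\sum\rho_k^2<\infty$ is necessary for the proximal point method to inherit strong convergence from every monotone flow. Finally, we construct a nonexpansive mapping whose Picard iterates all converge strongly, while every Mann or Ishikawa iteration with parameters bounded away from $0$ and $1$ fails to do so from some point.

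**KEYWORDS** Equilibria; Hilbert space; Ishikawa iteration; proximal point method; step sizes; strong convergence

**MATHEMATICS SUBJECT CLASSIFICATION** 47H05; 47H09; 47J25; 65K15; 90C33

## 1. Introduction

Throughout, $\mathbb H$ is a real Hilbert space and $C\subset\mathbb H$ is nonempty, closed and convex. For a bifunction $f$ vanishing on the diagonal, the equilibrium problem [1] asks for

$$x^*\in C\quad\text{with}\quad f(x^*,y)\ge0\quad\forall y\in C. \tag{1.1}$$

For monotone $f$, under standard assumptions, its solution set $Sol(C,f)$ is the zero set of a maximal monotone operator $A$. It can then be approached by the proximal point method [2, 3]

$$x^{k+1}=(I+\rho_kA)^{-1}x^k, \tag{1.2}$$

or by the cheaper subgradient extragradient method [4, 5]. For fixed points of a mapping $T$ one has the Ishikawa iteration [6]

$$u^k=(1-b_k)x^k+b_kTx^k,\qquad x^{k+1}=(1-a_k)x^k+a_kTu^k. \tag{1.3}$$

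It reduces to the Mann iteration [7] when $b_k=0$, and to the Picard iteration when also $a_k=1$.

Manh et al. [8] combined the subgradient extragradient method with Ishikawa-type averaging, and with a step size rule that needs no Lipschitz-type constants. Their algorithm converges strongly, but it retains a Halpern anchor, on which the proof of strong convergence depends. This leaves open what the step sizes and the averaging themselves contribute.

Without an anchor, strong convergence can fail. This was shown by Genel and Lindenstrauss [9], Baillon [10], Güler [11] and Hundal [12]; see [13, 14] for recent examples. The useful question is therefore comparative. *If one choice of parameters gives strong convergence on a given problem, which other choices must do so?*

The closest earlier results are those of Passty [15], Miyadera and Kobayasi [16], and Sugimoto and Koizumi [17]. If $\sum\rho_k=\infty$ and $\sum\rho_k^2<\infty$, then all orbits of (1.2) converge strongly exactly when all solutions of $-u'\in Au$ do. Güler [11] removed square summability when $A$ is a subdifferential. Accounts are given in [18, Example 5 and Proposition 9] and [19]. Equivalences between algorithms are also known for contractive-type mappings [20] and for accelerated anchored methods [21]. These results do not cover (1.2) for general monotone operators when $\sum\rho_k^2=\infty$.

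One might expect longer implicit steps, or more averaging, never to harm strong convergence, since both damp rotations. In this paper we show that this is false, and we classify regular step sequences completely.

- Theorem 1 shows that strong convergence of (1.2) depends only on the order of growth of $\sum_{k<n}\rho_k^2$ as a function of $\sum_{k<n}\rho_k$. The steps need not be comparable term by term.
- Theorem 2, the main result, shows that for regular sequences different orders are independent. None is better than another, and any division of countably many orders into two nonempty groups, of successes and of failures, occurs on a single problem.
- The corollaries transfer this to the subgradient extragradient method, show that square summability in [15–17] is optimal, and show that Mann and Ishikawa averaging can destroy the strong convergence of Picard iterates.

Several ideas are borrowed. Comparing interpolated orbits is standard in the error analysis of evolution equations [22, 23]. Moving mass through ever new coordinates on separated time scales, and turning a vector by many small projections, go back to [10, 12]. Our key step, in which extra damping *prevents* a vector from being absorbed, imitates the use of the quantum Zeno effect by Kwiat et al. [24].

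Section 2 collects definitions and comparison lemmas. Section 3 contains the main results, and Section 4 applies them to familiar parameter rules.

## 2. Preliminaries

A *step sequence* is a sequence $\rho=\{\rho_k\}_{k\ge0}$ of positive numbers with $\sum\rho_k=\infty$. Its *nodes* are $t_n=\sum_{k<n}\rho_k$. Its *profile* $Q_\rho:[0,\infty)\to[0,\infty)$ is affine between consecutive nodes and satisfies

$$Q_\rho(t_n)=\sum_{k<n}\rho_k^2\le t_n^2 .$$

**Definition 1.** Let $\rho,\sigma$ be step sequences, and let $t_n$ be the nodes of $\rho$. Below, $K\ge1$ denotes some constant.

(a) $\rho$ and $\sigma$ are *equivalent* if $K^{-1}Q_\sigma\le Q_\rho\le KQ_\sigma$.

(b) $\rho$ is *regular* if $Q_\rho(2t)\le KQ_\rho(t)$ for all $t$.

(c) $\rho$ is *of concave type* if $K^{-1}q\le Q_\rho\le Kq$ for a concave function $q$.

(d) $\rho$ *dominates* $\sigma$ if $\inf_{n\ge1}Q_\sigma(Mt_n)/Q_\rho(t_n)=0$ for every $M>0$. Two sequences are *separated* if one dominates the other.

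Profiles are linear near $0$, so only large $t$ matters in (a) and (b). Concave type implies regularity. Nonincreasing sequences, square summable sequences, and sequences bounded above and away from zero are of concave type: take $q=Q_\rho$, $q=\min\{t,1\}$ and $q=t$, respectively.

**Lemma 1.** *Two inequivalent step sequences are separated if both are regular, or if one is of concave type.*

*Proof.* Name the sequences so that $Q_\rho/Q_\sigma$ is unbounded. Then $\rho$ is regular or $\sigma$ is of concave type. Suppose that $\rho$ does not dominate $\sigma$. Then $Q_\rho(t_n)\le K_1Q_\sigma(Mt_n)$ for all $n$ and some $K_1,M\ge1$.

Let $\rho$ be regular. If $n\ge1$ and $\rho_n>t_n$, then $\rho_nt_n\le Q_\rho(2t_n)\le Kt_n^2$. Hence $t_{n+1}\le(K+1)t_n$ for all $n\ge1$. For large $t$, choose $n$ with $t_n\le t/M<t_{n+1}$. Regularity gives $Q_\rho(t)\le K_2Q_\rho(t_n)\le K_1K_2Q_\sigma(t)$ with $K_2$ independent of $t$, a contradiction.

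Let $\sigma$ be of concave type. Since $q(Mt)\le Mq(t)$, we have $Q_\rho\le K_3q$ at the nodes of $\rho$. By concavity this also holds between the nodes, again a contradiction. □

We use the basic theory of monotone operators from [25]. Let $A$ be maximal monotone with $Z=A^{-1}(0)\ne\emptyset$. A *$\rho$-orbit* of $A$ is a sequence $\{x^k\}_{k\ge m}$ satisfying (1.2), with any starting index $m$ and any starting point. We say that $\rho$ *succeeds on* $A$ if every $\rho$-orbit converges strongly to a point of $Z$, and that it *fails* otherwise. We use the same words for other iterative methods. The nonexpansive map $x^0\mapsto x^n$ is denoted by $U^\rho_{A,n}$.

Put $v^k=(x^k-x^{k+1})/\rho_k\in Ax^{k+1}$. For $p\in Z$,

$$\|x^{k+1}-p\|^2=\|x^k-p\|^2-2\rho_k\langle v^k,x^{k+1}-p\rangle-\rho_k^2\|v^k\|^2. \tag{2.1}$$

So the orbit is Fejér monotone with respect to $Z$, and $\sum\rho_k^2\|v^k\|^2<\infty$. A Fejér monotone sequence converges strongly to a point of $Z$ exactly when its distance to $Z$ tends to $0$.

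If $v\in Ax^k$, monotonicity gives $\langle v-v^k,v^k\rangle\ge0$, so $\|v^k\|\le\|v\|$. In particular, $\|v^k\|$ is nonincreasing.

We interpolate the orbit by

$$x(t)=x^{k+1}+r_\rho(t)v^k,\qquad r_\rho(t)=t_{k+1}-t,\qquad t_k\le t<t_{k+1}.$$

Then $x'(t)=-v^k$, and $\|x(t)-p\|$ is nonincreasing for $p\in Z$. Direct integration gives

$$Q_\rho(t)\le W_\rho(t):=2\int_0^tr_\rho(s)\,ds\le2Q_\rho(t), \tag{2.2}$$

with $W_\rho=Q_\rho$ at the nodes.

If $F:\mathbb H\to\mathbb H$ is monotone and Lipschitz, the flow of $u'=-Fu$ is nonexpansive. Comparing a solution with its time shifts shows that $\|Fu(t)\|$ is nonincreasing.

**Lemma 2.** *Let $F,B:\mathbb H\to\mathbb H$ be monotone and Lipschitz.*

(i) *If $x$ is a $\rho$-orbit of $F$, $u'=-Fu$ and $u(t_m)=x^m$, then*
$$\|x(t)-u(t)\|^2\le\|Fx^m\|^2\big(Q_\rho(t)-Q_\rho(t_m)\big),\qquad t\ge t_m.$$

(ii) *If $F0=B0=0$, then $\|U^\rho_{F,n}x-U^\rho_{B,n}x\|\le t_n\operatorname{Lip}(F-B)\|x\|$.*

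*Proof.* (i) On $(t_k,t_{k+1})$, monotonicity gives
$$\tfrac{d}{dt}\|x-u\|^2\le-2r_\rho\langle v^k-Fu,v^k\rangle\le\tfrac12r_\rho\|Fu\|^2\le\rho_k\|Fx^m\|^2.$$
Now integrate, noting that $Q_\rho'=\rho_k$ there.

(ii) The orbit of $F$ from $x$ satisfies $\|x^{k+1}\|\le\|x\|$ and $x^{k+1}=(I+\rho_kB)^{-1}\big(x^k-\rho_k(F-B)x^{k+1}\big)$. Since resolvents are nonexpansive, the errors add up to at most the stated bound. □

To handle explicit methods we use an inequality of the type underlying the hybrid proximal extragradient method [26]. Consider a method that can be started at any index and any point. We say that it *follows $\rho$ for $A$* if there is $\delta>0$ such that each step $x^k\mapsto x^{k+1}$ admits a point $y^k$ with

$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2-2\rho_k\langle v,y^k-p\rangle-\delta\|x^k-y^k\|^2\quad\text{whenever }v\in Ap. \tag{2.3}$$

**Lemma 3.** *A method that follows $\rho$ for $A$ succeeds if and only if $\rho$ succeeds on $A$.*

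*Proof.* Taking $v=0$ in (2.3) shows that each run is Fejér monotone and that $\sum\|x^k-y^k\|^2<\infty$. Let $\{p^k\}$ be a $\rho$-orbit and put $d^k=p^k-p^{k+1}$. With $p=p^{k+1}$ and $v=d^k/\rho_k$, inequality (2.3) becomes

$$\|x^{k+1}-p^{k+1}\|^2-\|x^k-p^k\|^2\le-\|d^k\|^2+2\langle d^k,x^k-y^k\rangle-\delta\|x^k-y^k\|^2 .$$

The right side is at most $\|x^k-y^k\|^2$, and also at most $\|d^k\|^2/\delta$.

Given a run of either method, start the other at a late index from the same point. Their squared distance stays below the tail of a convergent series that depends only on the given run. If the second method succeeds, the distance from the given run to $Z$ therefore tends to $0$. □

## 3. Main results

The theorems concern general maximal monotone operators. Their application to equilibrium problems uses the following conditions.

**Assumption $\mathcal A$.** The bifunction $f:\mathbb H\times\mathbb H\to\mathbb R$ vanishes on the diagonal, $Sol(C,f)\ne\emptyset$, and:

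- $(A_1)$ $f(x,\cdot)$ is convex and continuous for every $x$;
- $(A_2)$ $f(\cdot,y)$ is upper semicontinuous on segments of $C$ for every $y\in C$;
- $(A_3)$ $f(x,y)+f(y,x)\le0$ for $x,y\in C$;
- $(A_4)$ $f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2$ for all $x,y,z$, with $c_1,c_2>0$.

Let $v\in A_fp$ mean that $p\in C$ and $f(p,y)\ge\langle v,y-p\rangle$ for all $y\in C$. Then $A_f$ is monotone and $A_f^{-1}(0)=Sol(C,f)$. Under $(A_1)$–$(A_3)$, the operator $I+A_f$ is onto [1, 27], so $A_f$ is maximal monotone.

The next algorithm is Algorithm 3.2 of [8], with prescribed steps and with the anchor removed.

**Algorithm 3.1**

*Initialization.* Take a starting point, a step sequence $\rho$ with $2\max\{c_1,c_2\}\sup_k\rho_k<1$, and $\alpha_k\in[0,\bar\alpha]$ with $\bar\alpha<1$.

*Step 1.* Compute $y^k=\operatorname{argmin}\{\rho_kf(x^k,y)+\frac12\|y-x^k\|^2:y\in C\}$.

*Step 2.* Choose $w^k\in\partial_2f(x^k,y^k)$ such that $x^k-\rho_kw^k-y^k$ is normal to $C$ at $y^k$. Put
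$$H_k=\{x:\langle x^k-\rho_kw^k-y^k,x-y^k\rangle\le0\}\supset C,$$
$$z^k=\operatorname{argmin}\{\rho_kf(y^k,y)+\tfrac12\|y-x^k\|^2:y\in H_k\}.$$

*Step 3.* Set $x^{k+1}=\alpha_kx^k+(1-\alpha_k)z^k$.

**Remark 1.** Algorithm 3.1 follows $\{(1-\alpha_k)\rho_k\}$ for $A_f$. To see this, drop the index $k$. For $p\in C$, the definitions of $z$, $w$ and $H_k$ give
$$\rho\big(f(y,p)-f(y,z)\big)\ge\langle x-z,p-z\rangle,\qquad\rho\big(f(x,z)-f(x,y)\big)\ge\langle x-y,z-y\rangle .$$
Adding these and using $(A_4)$, as in [5, 8], we obtain
$$\|z-p\|^2\le\|x-p\|^2+2\rho f(y,p)-(1-2\rho c_1)\|x-y\|^2.$$
If $v\in A_fp$, then $f(y,p)\le-\langle v,y-p\rangle$ by $(A_3)$. Convexity of $\|\cdot\|^2$ now gives (2.3) with step $(1-\alpha_k)\rho_k$.

**Theorem 1.** *Let $A$ be maximal monotone with $A^{-1}(0)\ne\emptyset$, and let $\rho,\sigma$ be equivalent step sequences. Then $\rho$ succeeds on $A$ if and only if $\sigma$ does.*

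**Theorem 2.** *Let $\mathcal G$ and $\mathcal B$ be nonempty, at most countable sets of step sequences, such that each member of $\mathcal G$ is separated from each member of $\mathcal B$. For every $L>0$ there is a monotone, $L$-Lipschitz, positively homogeneous map $F:\ell^2\to\ell^2$ with the following properties.*

(a) *$F^{-1}(0)=\{0\}$, and $F$ maps weakly convergent sequences to strongly convergent ones.*

(b) *For every $\rho\in\mathcal G$, all $\rho$-orbits of $F$ converge strongly to $0$.*

(c) *For every $\sigma\in\mathcal B$, some $\sigma$-orbit of $F$ starting at index $0$ converges to $0$ weakly but not strongly.*

By Lemma 1, the hypothesis holds whenever all the sequences are regular and no member of $\mathcal G$ is equivalent to a member of $\mathcal B$.

For this $F$, the bifunction $f(x,y)=\langle Fx,y-x\rangle$ with $C=\ell^2$ satisfies Assumption $\mathcal A$, with $c_1=c_2=L/2$ and $A_f=F$. By (a), it is also jointly sequentially weakly continuous.

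*Proof of Theorem 1.* Suppose that $\sigma$ succeeds. Let $x(t)$ be an interpolated $\rho$-orbit, with right-continuous speed $g(t)=\|x'(t)\|$. Then $g$ is nonincreasing and
$$\int g^2\,dW_\rho=\sum\rho_k^2\|v^k\|^2<\infty .$$

Let $s$ be a late node of $\sigma$, say $t_k\le s<t_{k+1}$. Start an interpolated $\sigma$-orbit $u$ at time $s$ from the point $x^{k+1}$. Its speed $h$ is nonincreasing, and $h\le g(s)$ because $v^k\in Ax^{k+1}$. Moreover, $\|x(s)-u(s)\|\le\|x^k-x^{k+1}\|$, which tends to $0$ as $s\to\infty$.

Write $v=-x'$ and $w=-u'$. Then $v\in A(x-r_\rho v)$ and $w\in A(u-r_\sigma w)$. Hence, almost everywhere,
$$\tfrac d{dt}\|x-u\|^2\le-2\langle v-w,r_\rho v-r_\sigma w\rangle\le2(r_\rho+r_\sigma)gh-2r_\sigma h^2 .$$
With $W=W_\rho+W_\sigma$, this gives

$$\|x(t)-u(t)\|^2-\|x(s)-u(s)\|^2\le\int_s^tgh\,dW-\int_s^th^2\,dW_\sigma . \tag{3.1}$$

We bound the right side, uniformly in $t$, by a quantity that tends to $0$ as $s\to\infty$.

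**Case 1.** $W$ is bounded. Then $g(s)^2(W(\infty)-W(s))$ is such a bound.

**Case 2.** $W$ is unbounded. By equivalence and (2.2), there is $K\ge2$ with $W\le KW_\tau$ for $\tau=\rho,\sigma$. Every nonincreasing $\psi\ge0$ on $[s,t]$ then satisfies
$$\int_s^t\psi\,dW\le K\Big(\psi(s)W_\tau(s)+\int_s^t\psi\,dW_\tau\Big).$$
Indeed, extend $\psi$ to $[0,s]$ by the value $\psi(s)$, and integrate over its superlevel sets, which are intervals starting at $0$.

Apply this to $\psi=h^2$ with $\tau=\sigma$, and to $\psi=g^2$ with $\tau=\rho$. Since $gh\le h^2/K+Kg^2/4$, the right side of (3.1) is at most
$$K^2\Big(g(s)^2W_\rho(s)+\int_s^\infty g^2\,dW_\rho\Big).$$
The integral tends to $0$. So does the first term, because $W_\rho(s)\to\infty$ and
$$g(s)^2\big(W_\rho(s)-W_\rho(s_0)\big)\le\int_{s_0}^\infty g^2\,dW_\rho\qquad(s_0<s).$$

For each $s$, the distance from $u(t)$ to $A^{-1}(0)$ tends to $0$. Letting $s\to\infty$, we obtain the same for $x(t)$. Thus $\rho$ succeeds, and the converse follows by symmetry. □

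The proof of Theorem 2 needs five lemmas. We build $F$ as a sum of finite-dimensional operators, each much slower than its predecessors, so that an orbit meets them one at a time. Most of them act in the same way for all step sequences. One kind, built in Lemma 6, distinguishes between two step sequences.

Call an operator $B$ on a finite-dimensional Euclidean space $X$ *damped* if it is monotone, Lipschitz and positively homogeneous, and
$$\langle Bx,x\rangle=0\ \Longrightarrow\ Bx=0 .$$
On any larger space we identify $B$ with $BP_X$, where $P_X$ is the orthogonal projection. Since $\langle Bx,x\rangle\ge0$, a finite sum of damped operators is damped, and its zero set is the intersection of their zero sets.

In Lemmas 4–8, $\mathcal F$ is a fixed finite set of step sequences, and all orbits start at index $0$.

**Lemma 4.** *Let $B$ be damped on $X$.*

(i) *For every step sequence $\tau$ and $x\in X$, the limit $\Pi^\tau_Bx=\lim_kU^\tau_{B,k}x$ exists and is a zero of $B$. The map $\Pi_B^\tau$ is nonexpansive and positively homogeneous.*

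(ii) *Let $\varepsilon>0$. For every sufficiently large $m$ there is $\delta>0$ with the following property. Let $F$ be monotone on a Hilbert space containing $X$, with $F0=0$ and $\operatorname{Lip}(F-B)\le\delta$. Then, for all $\tau\in\mathcal F$ and $x\in X$,*

$$\|U^\tau_{F,m}x-\Pi^\tau_Bx\|\le\varepsilon\|x\|, \tag{3.2}$$

$$\|U^\tau_{F,k}x-U^\tau_{F,k}y\|\le\|\Pi^\tau_Bx-y\|+2\varepsilon\|x\|\quad\text{for all }y\text{ and all }k\ge m. \tag{3.3}$$

*Proof.* (i) By (2.1), $\sum\tau_k\langle Bx^{k+1},x^{k+1}\rangle<\infty$. So the bounded orbit has a cluster point $p$ with $\langle Bp,p\rangle=0$. Then $Bp=0$, and Fejér monotonicity gives $x^k\to p$. The other properties pass to the limit.

(ii) The maps $U^\tau_{B,k}$ are nonexpansive, so they converge uniformly on the unit ball of $X$. Thus $\|U^\tau_{B,m}x-\Pi^\tau_Bx\|\le\varepsilon\|x\|/2$ for large $m$. Lemma 2(ii) then gives (3.2) for small $\delta$.

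Apply (3.2) to $x$ and to the zero $\Pi^\tau_Bx$. Their $F$-orbits are within $2\varepsilon\|x\|$ of each other at index $m$. Nonexpansiveness gives (3.3). □

If $F$ is itself damped, letting $k\to\infty$ in (3.3) yields

$$\|\Pi^\tau_Fx-\Pi^\tau_Fy\|\le\|\Pi^\tau_Bx-y\|+2\varepsilon\|x\|. \tag{3.4}$$

**Lemma 5.** *Let $B$ be damped on $X$, and let $K_1,\dots,K_N\subset X$ be closed convex cones. For $\tau\in\mathcal F$, let $\xi^0_\tau\in B^{-1}(0)$ and $\xi^j_\tau=P_{K_j}\xi^{j-1}_\tau$. Suppose that*
$$\xi^j_\tau\in B^{-1}(0)\cap K_1\cap\dots\cap K_j\qquad(1\le j\le N).$$
*Then for every $\varepsilon>0$ there are $\kappa_j>0$ with $\sum\kappa_j\le\varepsilon$ such that $B'=B+\sum\kappa_j(I-P_{K_j})$ is damped and $\|\Pi^\tau_{B'}\xi^0_\tau-\xi^N_\tau\|\le\varepsilon$ for all $\tau\in\mathcal F$.*

*Proof.* For a closed convex cone $K$, the map $I-P_K$ is monotone, nonexpansive and positively homogeneous, and $\langle x-P_Kx,x\rangle=\|x-P_Kx\|^2$. So it is damped, with zero set $K$.

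Let $B_j=B+\sum_{i\le j}\kappa_i(I-P_{K_i})$. The $\tau$-orbit of $\kappa_j(I-P_{K_j})$ from $\xi^{j-1}_\tau$ is
$$x^k=\xi^j_\tau+\Big(\prod_{i<k}(1+\kappa_j\tau_i)^{-1}\Big)(\xi^{j-1}_\tau-\xi^j_\tau).$$
It lies in the convex set $B_{j-1}^{-1}(0)$, so it is also an orbit of $B_j$. Hence $\Pi^\tau_{B_j}\xi^{j-1}_\tau=\xi^j_\tau$.

Choose the $\kappa_j$ successively. By (3.4), for small $\kappa_j$,
$$\|\Pi^\tau_{B_j}\xi^0_\tau-\xi^j_\tau\|\le\|\Pi^\tau_{B_{j-1}}\xi^0_\tau-\xi^{j-1}_\tau\|+\varepsilon/N .$$
Summing over $j$ proves the lemma. □

The next operator spins a vector about an axis while slowly folding it onto that axis. One step sequence damps the spinning vector before it is folded, and the other does not.

**Lemma 6.** *Let $\rho,\sigma\in\mathcal F$, where $\rho$ dominates $\sigma$. There is $\theta\in[0,1]^{\mathcal F}$, with $\theta_\rho=0$ and $\theta_\sigma=1$, such that the following holds. For every $\varepsilon>0$ there is a damped operator $V$ on $\mathbb C\times\mathbb R=\mathbb R^3$ with*
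$$\operatorname{Lip}V\le\varepsilon,\qquad V^{-1}(0)=\{0\}\times[0,\infty),\qquad\|\Pi^\tau_V(1,0)-(0,\theta_\tau)\|\le\varepsilon\quad(\tau\in\mathcal F).$$

*Proof.* Fix $\varphi\in(0,\pi/2)$. For $r\ge0$ and $\psi\in[0,\pi/2]$, define
$$R(re^{i\vartheta}\cos\psi,\ \pm r\sin\psi)=(re^{i\vartheta}\cos\psi',\ r\sin\psi'),\qquad\psi'=\min\{\psi+\varphi,\pi/2\}.$$
The inner product of two unit vectors in the upper half-space is
$$\cos(\psi_1-\psi_2)-\cos\psi_1\cos\psi_2\big(1-\cos(\vartheta_1-\vartheta_2)\big).$$
It does not decrease when each $\psi_j$ is replaced by $\psi_j'$. Since $R$ preserves norms and $(\zeta,\eta)\mapsto(\zeta,|\eta|)$ is nonexpansive, $R$ is nonexpansive. It is positively homogeneous, it commutes with rotations about the vertical axis, and its fixed point set is $\{0\}\times[0,\infty)$.

Up to the time $t_*=(\pi/2-\varphi)/\sin\varphi$, the solution of $\tilde u'=R\tilde u-\tilde u$ with $\tilde u(0)=(1,0)$ is
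$$\tilde u(t)=e^{-(1-\cos\varphi)t}\big(\cos(t\sin\varphi),\ \sin(t\sin\varphi)\big).$$
Given $\varepsilon\in(0,1)$, choose $\varphi$ so small that $\|\tilde u(t_*)-(0,1)\|\le\varepsilon$.

Let $S(\zeta,\eta)=(i\zeta,0)$. For a node $t_n>0$ of $\rho$, put
$$V=\omega S+\kappa(I-R),\qquad\omega=\frac1{\varepsilon\sqrt{Q_\rho(t_n)}},\qquad\kappa=\frac{\varepsilon}{2t_n}.$$
Then $V$ is monotone and $\langle Vx,x\rangle=\frac\kappa2\|x-Rx\|^2$. So $V$ is damped and has the required zero set. Since $Q_\rho(t_n)\le t_n^2$, we have $\operatorname{Lip}V\le\omega+2\kappa\le2\omega$.

At index $n$, the $\rho$-orbit of $\omega S$ from $(1,0)$ has norm
$$\prod_{k<n}(1+\omega^2\rho_k^2)^{-1/2}\le\big(1+\omega^2Q_\rho(t_n)\big)^{-1/2}\le\varepsilon .$$
Norms do not increase along orbits, so Lemma 2(ii) gives $\|\Pi^\rho_V(1,0)\|\le\varepsilon+2\kappa t_n=2\varepsilon$.

The solution of $u'=-Vu$ with $u(0)=(1,0)$ is $u(t)=e^{-\omega tS}\tilde u(\kappa t)$. At time $Mt_n$, where $M=2t_*/\varepsilon$, it is within $\varepsilon$ of $(0,1)$. By Lemma 2(i), its distance at that time from the interpolated $\sigma$-orbit is at most
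$$2\omega\sqrt{Q_\sigma(Mt_n)}=\frac2\varepsilon\sqrt{\frac{Q_\sigma(Mt_n)}{Q_\rho(t_n)}} .$$
By domination, this can be made arbitrarily small by the choice of $n$. Since $Q_\sigma(Mt_n)\ge Q_\sigma(Mt_1)>0$, we can make both it and $2\omega$ at most $\varepsilon$. As $(0,1)$ is a zero of $V$, it follows that $\|\Pi^\sigma_V(1,0)-(0,1)\|\le2\varepsilon$.

For every $\tau\in\mathcal F$ we have $\Pi^\tau_V(1,0)\in\{0\}\times[0,1]$. Let $\varepsilon\to0$ along a sequence for which these finitely many points converge, and call their limits $(0,\theta_\tau)$. □

We now combine these operators. A *device with $d$ registers* is a damped operator $B$, together with orthonormal vectors $e_1,\dots,e_d$ such that $B^{-1}(0)$ is the convex cone they generate. We identify that cone with $\mathbb R^d_+$. A *state* is a family $\xi=(\xi_\tau)_{\tau\in\mathcal F}$ of points of $\mathbb R^d_+$.

**Definition 2.** Let $\xi$ and $\eta$ be states with $d$ and $d'$ coordinates. We write $\xi\rightsquigarrow\eta$ if, for every device $B$ with $d$ registers and every $\varepsilon>0$, there is a device $B'$ with $d'$ registers, on a space containing that of $B$, such that
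$$B'-B\text{ is monotone},\qquad\operatorname{Lip}(B'-B)\le\varepsilon,\qquad\|\Pi^\tau_{B'}\xi_\tau-\eta_\tau\|\le\varepsilon\quad(\tau\in\mathcal F).$$
Here $\xi_\tau$ is read in the registers of $B$, and $\eta_\tau$ in those of $B'$.

For fixed $\xi$ and $d'$, the set of such $\eta$ is closed. The relation is also transitive. Indeed, if $\xi\rightsquigarrow\eta\rightsquigarrow\zeta$, choose $B'$ for the first relation. Then choose $B''$ for the second, with $\operatorname{Lip}(B''-B')$ so small that (3.4) applies. This gives $\|\Pi^\tau_{B''}\xi_\tau-\zeta_\tau\|\le2\varepsilon+2\varepsilon\|\xi_\tau\|$, where $\varepsilon$ is arbitrary.

**Lemma 7.** *We have $\xi\rightsquigarrow\eta$ if $\eta$ is obtained from $\xi$ by one of the following operations:*

(i) *appending a zero coordinate;*

(ii) *deleting the last coordinate, when $d\ge2$;*

(iii) *applying an orthogonal matrix $O$ such that $O\xi_\tau\in\mathbb R^d_+$ for all $\tau$;*

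(iv) *replacing the last two coordinates, assumed to be $(s_\tau,0)$, by $(s_\tau,\theta_\tau s_\tau)/\sqrt2$, with $\theta$ as in Lemma 6.*

*Proof.* Let $B$ be a device on $X$. New vectors are always taken orthonormal and orthogonal to $X$. In the enlarged space, $Bx=0$ means that $P_Xx$ lies in the register cone.

(i) Add a new vector $e$, and use Lemma 5 with the single cone $\{x:\langle x,e\rangle\ge0\}$.

(ii) Use Lemma 5 with the single cone $e_d^\perp$.

(iii) Put $o_i=\sum_lO_{il}e_l$ and add new vectors $e_1',\dots,e_d'$. Let $N\ge2$ and $\varphi_j=j\pi/(2N)$. Define
$$K_j=\{x:\sin\varphi_j\langle x,o_i\rangle\le\cos\varphi_j\langle x,e_i'\rangle\ \ \forall i\}\quad(1\le j<N),$$
$$K_N=\{x:\langle x,o_i\rangle=0\ \ \forall i\}.$$
Then $B^{-1}(0)\cap\bigcap_jK_j$ is the cone generated by the $e_i'$, which are the new registers.

Write $\eta_\tau=\sum_i(O\xi_\tau)_ie_i'$. We compute in the mutually orthogonal planes spanned by $o_i$ and $e_i'$, using $\langle\xi_\tau,o_i\rangle\ge0$. The successive projections of $\xi_\tau$ are
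$$\xi^j_\tau=(\cos\varphi_1)^j\big(\cos\varphi_j\,\xi_\tau+\sin\varphi_j\,\eta_\tau\big).$$
This point lies in $K_1\cap\dots\cap K_j$. It is a zero of $B$, because its $X$-component is a nonnegative multiple of $\xi_\tau$. So Lemma 5 applies, and it remains to note that $\cos^N(\pi/2N)\to1$.

(iv) Put $a=(e_{d-1}+e_d)/\sqrt2$ and $b=(e_{d-1}-e_d)/\sqrt2$, and add new vectors $b',e'$. Let the operator $V$ of Lemma 6 act on the span of $b,b',e'$, where $(1,0)=b$, $(i,0)=b'$ and $(0,1)=e'$. Then $B+V$ is a device with registers $e_1,\dots,e_{d-2},a,e'$.

We have $s_\tau e_{d-1}=s_\tau(a+b)/\sqrt2$. Along the $\tau$-orbit of $V$ from $\xi_\tau$, only the component in the span of $b,b',e'$ changes, and its norm does not increase. So the $b$-coordinate has modulus at most $s_\tau/\sqrt2$, which is the constant $a$-coordinate. The coordinates along $e_{d-1}$ and $e_d$ therefore stay nonnegative.

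Thus the orbit stays in $B^{-1}(0)$ and is also an orbit of $B+V$. Lemma 6 and homogeneity give its limit to any required accuracy. □

Call $g\in[0,1]^{\mathcal F}$ *realizable* if $\xi\rightsquigarrow\eta$ for every state $\xi$, where $\eta_\tau$ is obtained by multiplying the last coordinate of $\xi_\tau$ by $g_\tau$. Products and limits of realizable functions are realizable.

**Lemma 8.** *Let $\mathcal E$ be the family of subsets of $\mathcal F$ whose indicator functions are realizable.*

(i) *If $\rho,\sigma\in\mathcal F$ are separated, some member of $\mathcal E$ contains exactly one of them.*

(ii) *$\mathcal E$ is closed under intersections and complements.*

*Proof.* We display only the coordinates that change, and omit the subscript $\tau$.

(i) With $\theta$ from Lemma 6, Lemma 7 gives
$$s\rightsquigarrow(s,0)\rightsquigarrow\frac{(s,\theta s)}{\sqrt2}\rightsquigarrow\Big(\frac{1+\theta}2s,\frac{1-\theta}2s\Big)\rightsquigarrow\frac{1+\theta}2s .$$
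So $(1+\theta)/2$ is realizable. Its powers converge to the indicator of $\{\tau:\theta_\tau=1\}$, and this set contains exactly one of $\rho,\sigma$.

(ii) Intersections correspond to products. For complements, let $E\in\mathcal E$. Pass from $s$ to $(s,0)$, and repeat the following two operations $N$ times:

- rotate the last two coordinates counterclockwise through the angle $\pi/(2N)$;
- multiply the last coordinate by the indicator of $E$.

All coordinates stay nonnegative, so Lemma 7(iii) applies each time.

For $\tau\in E$ the rotations accumulate, and the result is $(0,s)$. For $\tau\notin E$ the vector is returned to the first axis after every rotation, and the result is $(s\cos^N(\pi/2N),0)$. Delete the last coordinate and let $N\to\infty$. This realizes the indicator of $\mathcal F\setminus E$. □

*Proof of Theorem 2.* List $\mathcal G$ as $\rho^{(0)},\rho^{(1)},\dots$, with each member occurring infinitely often. Let $\mathcal B_0\subset\mathcal B_1\subset\cdots$ be nonempty finite sets with union $\mathcal B$. Put $\mathcal F_n=\{\rho^{(n)}\}\cup\mathcal B_n$ and $\varepsilon_n=2^{-n-3}$.

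Apply Lemma 8 to $\mathcal F_n$. Each $\sigma\in\mathcal B_n$ lies in a member of $\mathcal E$ that omits $\rho^{(n)}$. Taking the union of these sets, we find that the indicator of $\mathcal B_n$ is realizable.

**Construction.** We define devices $B_n$ on increasing spaces $X_n$, each with one register $e^{(n)}$. Start with $X_0=\mathbb R$, $B_0x=\frac L2\min\{x,0\}$ and $e^{(0)}=1$.

Given $B_n$, take $m_n$ and $\delta_n$ from Lemma 4(ii), for $\varepsilon_n$ and the set $\mathcal F_0\cup\dots\cup\mathcal F_n$. We choose the $m_n$ strictly increasing. By realizability, there is a device $B_{n+1}$ such that $B_{n+1}-B_n$ is monotone,
$$\operatorname{Lip}(B_{n+1}-B_n)\le2^{-n-1}\min\{L/2,\delta_0,\dots,\delta_n\},$$
and

$$\big\|\Pi^{\rho^{(n)}}_{B_{n+1}}e^{(n)}\big\|\le\varepsilon_n,\qquad\big\|\Pi^\sigma_{B_{n+1}}e^{(n)}-e^{(n+1)}\big\|\le\varepsilon_n\quad(\sigma\in\mathcal B_n). \tag{3.5}$$

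Let $\mathbb H$ be the completion of $\bigcup X_n$. The operators $B_n=B_nP_{X_n}$ converge uniformly on bounded sets to a monotone, $L$-Lipschitz, positively homogeneous map $F$. Each $B_n$ maps weakly convergent sequences to strongly convergent ones, so $F$ does too, with $Fx^k\to Fp$ when $x^k\rightharpoonup p$.

Moreover, $F-B_n$ is monotone and $\operatorname{Lip}(F-B_n)\le\delta_n$. Thus (3.2) and (3.3) hold with $B_n,m_n,\varepsilon_n$ for every $n$.

**Strong convergence for $\rho\in\mathcal G$.** Let $x\in X_n$, where $\rho^{(n)}=\rho$. Then $\Pi^\rho_{B_n}x=ce^{(n)}$ with $0\le c\le\|x\|$. We use (3.3) for $B_n$, then (3.2) for $B_{n+1}$, and then (3.5), to obtain
$$\|U^\rho_{F,m_{n+1}}x\|\le2\varepsilon_n\|x\|+\|U^\rho_{F,m_{n+1}}(ce^{(n)})\|\le4\varepsilon_n\|x\| .$$
For each $x\in\bigcup X_n$ this holds for infinitely many $n$. Norms do not increase along orbits, so $U^\rho_{F,k}x\to0$. By density and nonexpansiveness, the same is true for all $x\in\mathbb H$.

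Every orbit extends backwards to index $0$ through $x^k=x^{k+1}+\rho_kFx^{k+1}$. This proves (b). Since zeros of $F$ give constant orbits, $F^{-1}(0)=\{0\}$, which completes (a).

**Failure for $\sigma\in\mathcal B$.** Choose $n$ with $\sigma\in\mathcal B_n$. For $j\ge n$ and $k\ge m_{j+1}$, inequality (3.3) for $B_{j+1}$ and (3.5) give
$$\|U^\sigma_{F,k}e^{(j)}-U^\sigma_{F,k}e^{(j+1)}\|\le\varepsilon_j+2\varepsilon_{j+1}=2\varepsilon_j .$$
Adding these inequalities and using (3.2) for $B_J$, we get, for every $J>n$,
$$\|U^\sigma_{F,m_J}e^{(n)}-e^{(J)}\|\le2\sum_{j=n}^{J-1}\varepsilon_j+\varepsilon_J\le\frac12 .$$
So the orbit $x^k=U^\sigma_{F,k}e^{(n)}$ satisfies $\|x^k\|\ge1/2$ for all $k$.

It remains to prove weak convergence. We first show that $\langle Fx^k,x^k\rangle\to0$.

- If $\sum\sigma_k^2=\infty$, then $Fx^k\to0$, by (2.1) and because $\|Fx^k\|$ is nonincreasing.
- If $\sum\sigma_k^2<\infty$, consider $\phi(t)=\langle Fx(t),x(t)\rangle$, which is nonnegative and Lipschitz. By (2.1),
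$$\int_0^\infty\phi\le\sum\sigma_k\langle Fx^{k+1},x^{k+1}\rangle+\operatorname{Lip}(\phi)\sum\sigma_k^2<\infty .$$
Hence $\phi(t)\to0$.

By (a), every weak cluster point $p$ satisfies $\langle Fp,p\rangle=0$. Then $\langle B_jp,p\rangle=0$, and so $B_jp=0$, for every $j$. Hence $Fp=0$ and $p=0$, which proves (c).

In particular, the separable space $\mathbb H$ is infinite-dimensional, so it is isometric to $\ell^2$. □

The two theorems give the classification.

**Corollary 1.** *Let $\rho,\sigma$ be step sequences. Suppose that both are regular, or that one is of concave type. Then the following are equivalent:*

(a) *$\rho$ and $\sigma$ are equivalent;*

(b) *in every real Hilbert space, $\sigma$ succeeds on each maximal monotone operator with a zero on which $\rho$ succeeds.*

*If both sequences are bounded, these are also equivalent to:*

(c) *for every problem satisfying Assumption $\mathcal A$ for which both sequences meet the step size bound, success of Algorithm 3.1 with $\alpha_k=0$ and steps $\rho$ implies its success with steps $\sigma$.*

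*Proof.* Theorem 1 shows that (a) implies (b). Remark 1 and Lemma 3 show that (b) implies (c).

If (a) is false, apply Lemma 1 and Theorem 2 with $\mathcal G=\{\rho\}$ and $\mathcal B=\{\sigma\}$. The resulting $F$ violates (b). For bounded sequences and small $L$, the bifunction $\langle Fx,y-x\rangle$ violates (c), again by Remark 1 and Lemma 3. □

Next we show that square summability cannot be weakened in the results of [15–17]. No regularity is needed here.

**Corollary 2.** *Let $\sigma$ be any step sequence with $\sum\sigma_k^2=\infty$, and let $L>0$. There is a monotone $L$-Lipschitz map $F$ on $\ell^2$ such that every solution of $u'=-Fu$ converges strongly to $0$, while some $\sigma$-orbit of $F$ converges to $0$ only weakly.*

*Proof.* The sequence $\rho_k=1/(k+1)$ is of concave type and is not equivalent to $\sigma$. Take $F$ from Theorem 2 with $\mathcal G=\{\rho\}$ and $\mathcal B=\{\sigma\}$.

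Given a solution $u$, start a $\rho$-orbit at index $m$ from $u(t_m)$. This orbit tends to $0$, so Lemma 2(i) gives
$$\limsup_{t\to\infty}\|u(t)\|^2\le\|Fu(0)\|^2\sum_{k\ge m}\rho_k^2 .$$
Now let $m\to\infty$. □

**Corollary 3.** *There is a nonexpansive map $T:\ell^2\to\ell^2$ with the following properties.*

(a) *$T^nx\to0$ strongly for every $x$.*

(b) *Whenever $a_k\in[c,1-c]$ and $b_k\in[0,1-c]$ for some $c>0$, there is $x^0$ for which (1.3) does not converge strongly.*

*Proof.* Take $F$ from Corollary 2 with $\sigma_k=1$ and $L=1/4$. For the solution of $u'=-Fu$ with $u(0)=x$, put
$$Tx=u(1),\qquad m(x)=\int_0^1u(s)\,ds .$$
Then $T$ is nonexpansive, (a) holds, and $\operatorname{Lip}(I-T)\le L$. Monotonicity gives
$$\|Tx-p\|^2\le\|x-p\|^2-2\langle Fp,m(x)-p\rangle\qquad\text{for all }p .$$
From $\|u(s)-x\|\le s\|Fx\|$ we get $\|x-Tx-Fx\|\le\frac L2\|Fx\|$, and hence
$$\|x-m(x)\|\le\tfrac12\|Fx\|\le\|x-Tx\| .$$

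Consider a step of (1.3), and put $y^k=\big(b_km(x^k)+m(u^k)\big)/(1+b_k)$. Apply the inequality for $\|Tx-p\|^2$ at $x^k$ and at $u^k$. The identity for the squared norm of a convex combination gives
$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2-2a_k(1+b_k)\langle Fp,y^k-p\rangle-a_k(1-a_k)\|x^k-Tu^k\|^2 .$$
Nonexpansiveness gives $\|x^k-Tu^k\|\ge c\|x^k-Tx^k\|$ and $\|u^k-Tu^k\|\le\|x^k-Tx^k\|$. The second bound implies $\|x^k-y^k\|\le2\|x^k-Tx^k\|$. Thus (1.3) follows $\{a_k(1+b_k)\}$ for $F$, with $\delta=c^4/4$.

This step sequence is equivalent to $\sigma$. By Theorem 1 and Lemma 3, some run does not converge strongly to $0$. Taking $p=0$ above shows that $x^k-Tx^k\to0$, so the run has no other strong limit either.

Finally, each step map differs from the identity by a map with Lipschitz constant at most $2L<1$. It is therefore onto, and the run extends backwards to index $0$. □

With $f=0$, $C=\ell^2$ and no anchor, Algorithm 3.1 of [8] is a Mann iteration whose weights are bounded away from $0$ and $1$. By Corollary 3, its anchor cannot be dropped even for a mapping whose Picard iterates all converge strongly.

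## 4. Examples

**Example 1 (power steps).** The sequences $\rho_k=(k+1)^{-s}$, $s\le1$, are regular. Their profiles have the following orders as $t\to\infty$.

| Exponent | Order of $Q_\rho(t)$ |
|---|---|
| $s<1/2$ | $t^{(1-2s)/(1-s)}$ |
| $s=1/2$ | $\log t$ |
| $1/2<s\le1$ | $1$ |

So all exponents in $(1/2,1]$ succeed on the same problems, while no implication holds between distinct exponents $s\le1/2$. For instance, there is one monotone Lipschitz equation on which the proximal point method succeeds for every dyadic rational $s\in[0,1/2]$ and fails for every other rational $s$ in that interval. Taking $L<1$, the same holds for Algorithm 3.1 with $\alpha_k=0$.

**Example 2 (unknown Lipschitz-type constants).** Two ways to avoid knowing $c_1,c_2$ are the adaptive rule of [8] and a prescribed step sequence $\sigma_k\to0$. Fix the parameters $\rho_0>0$ and $\delta\in(0,1)$ of that rule. By [8, Remark 1], it keeps $\rho_k=\rho_0$ when $c_1=c_2=L/2$ and $L\le\delta/\rho_0$.

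Since $Q_\sigma(t)=o(t)$, Lemma 1 shows that $\sigma$ is separated from every constant sequence. Apply Theorem 2 in both directions with small $L$, and then Theorem 1, Remark 1 and Lemma 3. Without an anchor, each of the two strategies succeeds on some problem on which the other fails.

**Example 3 (Ishikawa's parameters).** Let $F$ be monotone and $1$-Lipschitz on $\mathbb H$, with a zero. Then $T=I-F$ is a $2$-Lipschitz pseudocontraction. Consider a step of (1.3) with $a_k=b_k=b\le1/4$, and write $x=x^k$ and $u=u^k$. Since $x-Tu=bFx+Fu$, expansion gives
$$\|x^{k+1}-p\|^2=\|x-p\|^2-2b^2\langle Fx,x-p\rangle-2b\langle Fu,u-p\rangle-b^2\big[(1-2b)\|Fx\|^2-\|Tx-Tu\|^2\big].$$
The bracket is at least $\|Fx\|^2/4$. So (2.3) holds with $\rho_k=b(1+b)$, $y^k=(bx+u)/(1+b)$ and $\delta=1/4$.

The choices $a_k=b_k=\frac14(k+1)^{-s}$, $0<s\le1/2$, all satisfy Ishikawa's conditions [6], and their profiles have the orders listed in Example 1. Hence, for any two distinct such exponents, there is a Lipschitz pseudocontraction of $\ell^2$ on which the first succeeds and the second fails.

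**Example 4 (steps that are not comparable term by term).** After a first step of length $1$, fill each time interval $[4^j,4^{j+1}]$ with one step of length $2^j$ and with short steps whose squares sum to at most $2^{-j}$. The resulting steps are unbounded and have infimum zero, but their profile has order $t$. By Theorem 1, they succeed on exactly the same maximal monotone operators as constant steps.

## 5. Conclusion

For the proximal point method with regular steps, the order of growth of the profile is a complete invariant of strong convergence on monotone problems, and different orders are independent of each other. The same holds for the unanchored subgradient extragradient method under its step size bound. In particular, discretization can destroy the strong convergence of a monotone flow, and Mann or Ishikawa averaging can destroy that of Picard iterates.

Two cases remain open. We have not classified pairs of step sequences that are neither equivalent nor separated; by Lemma 1, such a pair contains an irregular sequence and no sequence of concave type. Also, Theorem 1 uses monotonicity, and we do not claim it for pseudomonotone bifunctions.
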